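\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\vp}{\varphi}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Lp}{\mathcal{L}^{P}}
\newcommand{\Lm}{\mathcal{L}^{\mu}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\prv}{{\ominus}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{S}}}
\newcommand{\opK}{\mathbf{K}}
\newcommand{\opD}{\mathbf{D}}
\newcommand{\opC}{\mathbf{C}}
\newcommand{\dK}{\widehat{\mathbf{K}}}
\newcommand{\dD}{\widehat{\mathbf{D}}}
\newcommand{\opF}{\mathsf{F}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opH}{\mathsf{H}}
\newcommand{\opI}{\mathsf{I}}
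\newcommand{\opA}{\mathsf{A}}
\newcommand{\fw}{\mathsf{f}}
\newcommand{\bw}{\mathsf{p}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\vw}{\mathrm{vw}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Decision procedures for full coalitional temporal-epistemic
  logic of linear time with past over synchronous systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Goranko and Shkatov showed that the linear-time logic with common
  and distributed knowledge for all coalitions is decidable in
  exponential time, and that synchrony makes no difference to it. We
  extend their theorem to past operators, to fixpoints, and to systems
  in which one agent's knowledge interacts with time. Without
  assumptions on memory, the logic with past operators and arbitrary
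  fixpoints is in EXPTIME over asynchronous systems and is
  EXPSPACE-complete over synchronous ones. The lower bound needs only
  one occurrence of a knowledge operator. Over synchronous systems with
  at least two agents, exactly one of whom is required to have perfect
  recall, no learning, or both, the logic with past operators (but
  without general fixpoints) is 2EXPSPACE-complete. With two such
  agents it is undecidable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of reasoning about knowledge and time depends on what is
assumed about the agents. Halpern and Vardi~\cite{HV89} classified the
resulting logics by synchrony, perfect recall, absence of learning, and
uniqueness of the initial state; the bounds are collected in
\cite[Table~1]{HMV04}. Their languages speak only of the future, and
their assumptions apply to all agents at once. Goranko and
Shkatov~\cite{GS09} added common and distributed knowledge for every
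coalition. They proved that the resulting logic \textbf{CMATEL(CD+LT)}
is EXPTIME-complete when nothing is assumed about memory, and that its
synchronous and asynchronous semantics have the same satisfiable
formulae. Related tableaux have since been given for the epistemic
fragment~\cite{AGS13}, for alternating time with individual
knowledge~\cite{Bel14}, and for a single synchronous agent with no
learning or perfect recall, in EXPSPACE and 2EXPTIME
respectively~\cite{AG13}. Past operators make synchrony visible to the
language, as noted in~\cite{HMV04}, and French, van der Meyden and
Reynolds~\cite{FMR05} axiomatized logics of this kind. Model checking
under perfect recall has been studied both with past
operators~\cite{BFNZ26} and with fixpoints~\cite{BDE13}. We know of no
earlier result that determines the complexity of synchronous
satisfiability for the coalitional logic with past.

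In this paper we determine it, for two or more agents and every way of
requiring perfect recall or no learning of individual agents. If no
agent is subject to such a requirement, the problem is
EXPSPACE-complete (Theorem~\ref{thm:none}). The upper bound holds for
the whole $\mu$-calculus over the operators ``next'', ``previous'' and
distributed knowledge. The lower bound holds for temporal formulae
containing a single occurrence of a knowledge operator. If either
synchrony or the past operators are dropped, this $\mu$-calculus is in
EXPTIME, so the bound of~\cite{GS09} is a special case. If exactly one
agent is required to have perfect recall, no learning, or both, then
the logic with past, without general fixpoints, is 2EXPSPACE-complete
(Theorem~\ref{thm:one}). With two such agents it is undecidable,
essentially by the argument of~\cite{HV89}. Our method also gives a
result about the original language of~\cite{GS09}: satisfiability at
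time $0$ in synchronous systems with a unique initial state is
EXPSPACE-complete.

The upper bounds use Vardi's two-way tree automata~\cite{Var98} and
Serre's algorithm for one-counter games~\cite{Ser06}. The EXPTIME cases
are a fairly direct application of the former, in the spirit of the
translations of epistemic fixpoint logics in~\cite{AAAFI23}; our main
contribution is the two space bounds and their optimality. The lower
bounds combine Chinese remainder representations with a serialization
of space-bounded computations~\cite{CF91}. We take the idea of this
combination from the work of G\"oller and Lohrey~\cite{GL10} on
one-counter processes.

\section{The logics}
\label{sec:logic}

\subsection{Syntax}

Let $\Sigma$ be a finite non-empty set of agents. The language $\Lf$ of
\textbf{CMATEL(CD+LT)} is generated by
\[
  \vp ::= p \mid \neg\vp \mid \vp\wedge\vp \mid \nxt\vp \mid
  \vp\until\vp \mid \opD_A\vp \mid \opC_A\vp ,
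\]
where $p$ is an atom and $\emptyset\neq A\subseteq\Sigma$. The language
$\Lp$ adds $\prv\vp$ (``previous'') and $\vp\since\psi$ (``since'').
The language $\Lm$ further adds fixpoint variables $Z$ and formulae
$\mu Z.\vp$, where $Z$ occurs only positively in $\vp$. Formulae tested
for satisfiability have no free variables. A formula is
\emph{past-free} if it contains neither $\prv$ nor $\since$.

We write $\opK_a$ for $\opD_{\{a\}}$, and $\dK_a$, $\dD_A$, $\nu$ for
the duals of $\opK_a$, $\opD_A$, $\mu$. We also put
\[
  \opF\vp=\top\until\vp,\quad \opG\vp=\neg\opF\neg\vp,\quad
  \opH\vp=\neg(\top\since\neg\vp),\quad
  \opI\vp=\neg\opH\neg\opH\vp,\quad \fm{start}=\neg\prv\top .
\]
Coalitions are written as lists. In our upper bounds $\Sigma$ may be
part of the input, and is counted in the size $|\theta|$ of the input
formula. Our lower bounds hold for fixed $\Sigma$.

\subsection{Semantics}

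We use the models of~\cite{GS09}, omitting their states, which play no
role in the truth conditions.

\begin{definition}
  A \emph{model} is a tuple $\M=(R,\{\sim_a\}_{a\in\Sigma},L)$. Here
  $R$ is a non-empty set of \emph{runs}, each $\sim_a$ is an
  equivalence relation on the set $R\times\nat$ of \emph{points}, and
  $L$ assigns a set of atoms to each point. The \emph{time} of $(r,n)$
  is $n$, its \emph{successor} is $(r,n+1)$, and it is \emph{initial}
  if $n=0$. We put ${\sim_A}=\bigcap_{a\in A}{\sim_a}$.
\end{definition}

The formula $\opD_A\vp$ holds at $x$ if $\vp$ holds at every
$y\sim_A x$. The formula $\opC_A\vp$ holds at $x$ if $\vp$ holds at
every point reachable from $x$ along $\bigcup_{a\in A}{\sim_a}$.
Temporal operators are evaluated along the current run, with $\until$
and $\since$ non-strict and $\prv\vp$ false at time $0$. Thus $\opI\vp$
says that $\vp$ holds at the initial point of the current run.
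Fixpoints are taken in the lattice of sets of points. The equivalences
\begin{gather*}
  \vp\until\psi\equiv\mu Z.\,\psi\vee(\vp\wedge\nxt Z),\qquad
  \vp\since\psi\equiv\mu Z.\,\psi\vee(\vp\wedge\prv Z),\\
  \opC_A\vp\equiv\nu Z.\,\vp\wedge\textstyle\bigwedge_{a\in A}\opK_aZ
\end{gather*}
eliminate $\until$, $\since$ and $\opC_A$ from $\Lm$ at polynomial
cost. Fixpoints can also mix time with knowledge, as in \emph{eventual
common knowledge}, $\nu Z.\bigwedge_{a\in A}\opF\opK_a(\vp\wedge Z)$.

\begin{definition}
  A model is \emph{synchronous} if $x\sim_a y$ always implies that $x$
  and $y$ have the same time. It has a \emph{unique initial state} if
  any two initial points are related by every $\sim_a$. In a
  synchronous model, agent $a$ has \emph{perfect recall} if
  $(r,n+1)\sim_a(r',n+1)$ always implies $(r,n)\sim_a(r',n)$, and has
  \emph{no learning} if the converse always holds.

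  A \emph{memory profile} requires of each agent none, one, or both of
  the last two properties. Agents of whom something is required are
  \emph{constrained}. A \emph{model of the profile} is a synchronous
  model that meets the requirements.
\end{definition}

For synchronous systems these are the usual notions~\cite{HMV04}.
Unless a profile is mentioned, no agent is constrained.

The \emph{component} of a point is its closure under successors,
predecessors and all the relations $\sim_a$. It is a union of runs, and
restricting a model to it preserves truth. The formula
\[
  \opA\vp=\nu Z.\,\vp\wedge\nxt Z\wedge\neg\prv\neg Z\wedge
  \textstyle\bigwedge_{a\in\Sigma}\opK_aZ
\]
says that $\vp$ holds throughout the component of the current point.

A formula is in \emph{normal form} if $\until$, $\since$ and $\opC_A$
have been eliminated, negations have been pushed to the atoms using
dual operators, and no variable is bound twice. For such a formula
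$\theta$ we use the standard \emph{evaluation game}, whose positions
are pairs of a point and a subformula. Verifier chooses at $\vee$ and
$\dD_A$, and Refuter at $\wedge$ and $\opD_A$. Temporal operators move
the point along its run, and a variable leads to the body of its
binder. A play stops at a literal, or at $\prv$ or its dual at time
$0$, and is then won by Verifier if that formula is true. Variables
have priorities at least $2$, even for $\nu$ and odd for $\mu$, with
outer variables above inner ones. All other subformulae have priority
$0$. Verifier wins an infinite play if the greatest priority seen
infinitely often is even. The game is positionally determined, and
Verifier wins from $(x,\theta)$ iff $\theta$ holds at
$x$~\cite{EJ91,Zie98}.

\section{Tree structures and admissible models}
\label{sec:structures}

We first show that satisfiable formulae have models that can be
presented as trees. We then reduce each of the other decidable problems
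considered here to satisfiability in arbitrary or in synchronous
models.

Fix $\theta$ in normal form, and let
$\dD_{A_1}\vp_1,\dots,\dD_{A_m}\vp_m$ be all its subformulae of this
shape. The set of \emph{directions} is $\Delta=\{\fw,\bw,1,\dots,m\}$,
where $\fw$ leads to the future and $\bw$ to the past.

\begin{definition}
  \label{def:tree}
  A \emph{tree structure} consists of a non-empty prefix-closed set
  $T\subseteq\Delta^*$, a subset of \emph{initial} nodes, and a
  labelling of $T$ by sets of atoms of $\theta$, such that for all
  $x\in T$:
  \begin{description}
  \item[T1] $xi\in T$ for $1\le i\le m$;
  \item[T2] $x\fw\in T$ iff $x$ does not end in $\bw$;
  \item[T3] $x\bw\in T$ iff $x$ is not initial and does not end in $\fw$;
  \item[T4] if $x$ ends in $\fw$, then $x$ is not initial;
  \item[T5] $x\bw^j\notin T$ for some $j$.
  \end{description}
\end{definition}

A tree structure determines a model $\M_T$ whose points are its nodes.
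The successor of a node $x\bw$ is $x$, and the successor of any other
node $x$ is $x\fw$. By T3 and T4, initial nodes have no predecessor and
all other nodes have exactly one. By T5, following predecessors always
leads to an initial node. So $T$ splits into runs, and each node
acquires a time.

Call a tree edge an \emph{$A$-edge} if its direction is some
$i\in\{1,\dots,m\}$ with $A\subseteq A_i$. Let $x\sim_a y$ if the
simple path between $x$ and $y$ consists of $\{a\}$-edges. That path is
unique, and therefore
\begin{equation}
  \label{eq:path}
  x\sim_A y\quad\text{iff}\quad
  x\text{ and }y\text{ are joined by a path of $A$-edges}.
\end{equation}
This treatment of distributed knowledge by unravelling goes back
to~\cite{FHV92}. Note that $\M_T$ is synchronous iff $x$ and $xi$ have
the same time for all $x\in T$ and $1\le i\le m$.

\begin{lemma}
  \label{lem:tree}
  If $\theta$ holds at time $n$ in a (synchronous) model, then it holds
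  at the root of a (synchronous) model $\M_T$ whose root has time $n$.
\end{lemma}

\begin{proof}
  Let $\theta$ hold at the point $x_0$ of $\M$. Let $\sigma$ be a
  positional strategy for Verifier, defined at all her positions, that
  wins from $(x_0,\theta)$. We construct $T$ together with a map $h$
  into $\M$, sending the root to $x_0$. A node $x$ is initial iff
  $h(x)$ is, carries the atoms of $\theta$ true at $h(x)$, and has the
  children prescribed by T1--T3. We let $h(x\fw)$ and $h(x\bw)$ be the
  successor and the predecessor of $h(x)$. We let $h(xi)$ be the point
  that $\sigma$ chooses at $(h(x),\dD_{A_i}\vp_i)$.

  Conditions T4 and T5 hold. The map $h$ commutes with successors and
  preserves initial points, so it preserves time. Since
  $h(x)\sim_{A_i}h(xi)$, it also preserves each $\sim_A$. Hence $\M_T$
  is synchronous if $\M$ is.

  In $\M_T$, let Verifier resolve disjunctions at $x$ as $\sigma$ does
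  at $h(x)$, and move from $(x,\dD_{A_i}\vp_i)$ to $(xi,\vp_i)$. Then
  $h$ maps each resulting play to a play consistent with $\sigma$ that
  has the same sequence of formulae. So Verifier wins.
\end{proof}

The next lemma extends the equivalence of the two semantics
in~\cite{GS09} to all past-free fixpoint formulae.

\begin{lemma}
  \label{lem:shift}
  Every satisfiable past-free formula of $\Lm$ is satisfiable in a
  synchronous model.
\end{lemma}

\begin{proof}
  Given $\M$ with runs $R$, take $R\times\mathbb{Z}$ as the new set of
  runs. Call $((r,j),n)$ \emph{proper} if $n+j\ge0$, and then call
  $(r,n+j)$ its \emph{image}. Proper points are labelled like their
  images. Two proper points are $a$-related if they have the same time
  and $a$-related images. Any other point is related only to itself.

  The new model is synchronous, and its proper points are closed under
  successors and under every $\sim_a$. The image map is surjective and
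  commutes with successors. It maps each $\sim_A$-class of proper
  points onto a $\sim_A$-class, because $(r',n')$ is the image of
  $((r',n'-n),n)$ for every $n$. It is therefore a bisimulation for
  $\nxt$ and the operators $\opD_A$, and it preserves past-free
  formulae.
\end{proof}

\begin{lemma}
  \label{lem:uis}
  From $\theta\in\Lm$ one can compute in polynomial time a formula
  $\theta^u\in\Lm$ that is satisfiable in a synchronous model iff
  $\theta$ is satisfiable in a synchronous model with a unique initial
  state.
\end{lemma}

\begin{proof}
  Eliminate $\opC_A$, and then replace every subformula $\opD_A\vp$,
  from the inside out, by
  \[
    \nu Z.\,\vp\wedge\opD_AZ\wedge
    \bigl(\fm{start}\to\opA(\fm{start}\to Z)\bigr),
  \]
  with $Z$ fresh. Let $\M$ be a synchronous model with a single
  component, and let $\M^u$ result from merging all initial points into
  one class for each agent. In $\M$, the displayed formula defines the
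  largest set of $\vp$-points that is a union of $\sim_A$-classes and
  contains either all or none of the initial points. This is the set
  that $\opD_A$ produces from the same $\vp$-points in $\M^u$. Thus
  $\theta^u$ in $\M$ and $\theta$ in $\M^u$ hold at the same points.
  Finally, a synchronous model $\M$ with a unique initial state has a
  single component and satisfies $\M^u=\M$.
\end{proof}

For the rest of this section, fix a profile in which only agent $a$ is
constrained, and a formula $\theta\in\Lp$. Define the \emph{window}
$W_n\subseteq\nat$ to be $[0,n]$, $[n,\infty)$ or $\nat$, according as
the profile requires perfect recall, no learning, or both. In a model
of the profile, $(r,n)\sim_a(r',n)$ implies $(r,j)\sim_a(r',j)$ for all
$j\in W_n$. We replace this condition on pairs of runs by a condition
on single runs, using types in the manner of quasimodels~\cite{GKWZ03}.

Let $\cl(\theta)$ consist of the subformulae of $\theta$, together with
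$\opK_b\opC_A\vp$ for each subformula $\opC_A\vp$ and each $b\in A$. A
\emph{type} is a subset of $\cl(\theta)$. Write $t\leadsto t'$ if the
following hold for all formulae of the indicated shapes in
$\cl(\theta)$:
\begin{itemize}
\item $\nxt\vp\in t$ iff $\vp\in t'$, and $\prv\vp\in t'$ iff $\vp\in t$;
\item $\vp\until\psi\in t$ iff $\psi\in t$, or $\vp\in t$ and
  $\vp\until\psi\in t'$;
\item $\vp\since\psi\in t'$ iff $\psi\in t'$, or $\vp\in t'$ and
  $\vp\since\psi\in t$.
\end{itemize}
A type is \emph{initial} if it contains no formula $\prv\vp$, and
contains each $\vp\since\psi\in\cl(\theta)$ just when it contains
$\psi$. An \emph{eventuality} $e=\vp\until\psi$ is \emph{pending} in
$t$ if $e\in t$ and $\psi\notin t$. An infinite $\leadsto$-path is
\emph{fair} if every eventuality is non-pending at infinitely many
positions. A \emph{thread} is a fair path that begins with an initial
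type. Along a thread, membership of a temporal formula is related to
membership of its arguments by the usual truth condition.

For a point $x$, let $\tp(x)$ be the set of formulae of $\cl(\theta)$
true at $x$. The types along any run form a thread. The \emph{view} of
$x$ is $\vw(x)=\{\tp(y)\mid y\sim_a x\}$.

\begin{definition}
  A sequence $\pi$ of sets of types is \emph{backward closed} if every
  member of $\pi(n+1)$ has a $\leadsto$-predecessor in $\pi(n)$. It is
  \emph{forward closed} if every $t_n\in\pi(n)$ begins a fair path
  $t_nt_{n+1}\dots$ with $t_j\in\pi(j)$ for all $j\ge n$. It is
  \emph{admissible} if it is backward closed in case perfect recall is
  required, and forward closed in case no learning is required. A
  synchronous model is \emph{admissible} if the sequence of views along
  each of its runs is admissible.
\end{definition}

\begin{lemma}
  \label{lem:admissible}
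  The formula $\theta$ is satisfiable in a model of the profile iff it
  is satisfiable in an admissible model.
\end{lemma}

\begin{proof}
  A model of the profile is admissible. Indeed, if $t\in\vw(r,n)$ is
  the type of $(r',n)\sim_a(r,n)$, then the types of $r'$ on $W_n$ give
  the required path.

  Conversely, let $\M$ be admissible and satisfy $\theta$. We build a
  new model in which the truth value of each formula $\opD_B\vp$ is
  split among the members of $B$, as in additive secret sharing. Its
  runs are all triples $\rho=(\tau,\pi,g)$ such that:
  \begin{itemize}
  \item $\pi$ is admissible, and each $\pi(n)$ is the view of some
    point of $\M$ with time~$n$;
  \item $\tau$ is a thread with $\tau(n)\in\pi(n)$ for all $n$;
  \item $g$ assigns a bit $g(n,\chi,b)$ to every $n$, every
    $\chi=\opD_B\vp\in\cl(\theta)$ and every $b\in B$, in such a way that
    \begin{equation}
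      \label{eq:share}
      \textstyle\sum_{b\in B}g(n,\chi,b)\text{ is odd}
      \quad\text{iff}\quad\chi\in\tau(n).
    \end{equation}
  \end{itemize}
  The atoms true at $(\rho,n)$ are those in $\tau(n)$. Only points with
  equal times are related. For $b\ne a$, put $(\rho,n)\sim_b(\rho',n)$
  if $g(n,\cdot,b)=g'(n,\cdot,b)$. Put $(\rho,n)\sim_a(\rho',n)$ if
  \[
    \pi(j)=\pi'(j)\quad\text{and}\quad g(j,\cdot,a)=g'(j,\cdot,a)
    \qquad\text{for all }j\in W_n.
  \]
  This is a model of the profile, since $W_n\subseteq W_{n+1}$ when
  perfect recall is required, and $W_{n+1}\subseteq W_n$ when no
  learning is required.

  Say that $(\rho,n)$ \emph{matches} a point $x$ of $\M$ if $x$ has
  time $n$, type $\tau(n)$ and view $\pi(n)$. Every new point matches
  some $x$, because $a$-related points have the same view. Every $x$ is
  matched by a new point, obtained from the types and views along its
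  run.

  \smallskip\noindent
  \emph{Claim.} If $(\rho,n)$ matches $x$ and $x\sim_Ay$, then some
  $(\rho',n)\sim_A(\rho,n)$ matches~$y$.
  \smallskip

  Let $\tau^y$ and $\pi^y$ be the sequences of types and views along
  the run of $y$. If $a\notin A$, take $\tau'=\tau^y$ and $\pi'=\pi^y$.

  If $a\in A$, then $\pi^y(n)=\pi(n)$. Let $\pi'$ agree with $\pi$ on
  $W_n$ and with $\pi^y$ elsewhere. Splicing two admissible sequences
  at a position where they agree preserves admissibility: backward
  closure is a local condition, and a forward path can follow the first
  sequence up to that position and continue fairly in the second. Let
  $\tau'$ agree with $\tau^y$ at $n$ and outside $W_n$. Complete it on
  $W_n$ inside $\pi$, using backward closure before $n$ and forward
  closure after $n$. Members of $\pi(0)$ are initial, and fairness
  depends only on a tail, so $\tau'$ is a thread.

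  In both cases, let $g'$ retain the bits of all members of $A$ at time
  $n$. If $a\in A$, let it also retain the bits of $a$ at all times in
  $W_n$. We can satisfy \eqref{eq:share} for $\chi=\opD_B\vp$ at time
  $j$ whenever one of its bits is still free. There are two cases in
  which none is. In the first, $j=n$ and $B\subseteq A$; then
  $x\sim_By$, so $\tau(n)$ and $\tau'(n)$ agree on $\chi$. In the
  second, $B=\{a\}\subseteq A$ and $j\in W_n$; then $\tau(j)$ and
  $\tau'(j)$ belong to the same view, so they again agree on $\chi$. In
  these cases \eqref{eq:share} is inherited from $g$. This proves the
  claim.

  \smallskip
  We now show by induction that a subformula of $\theta$ holds at
  $(\rho,n)$ iff it belongs to $\tau(n)$. The Boolean cases hold
  because $\tau(n)$ is the type of a point of $\M$, and the temporal
  cases because $\tau$ is a thread.

  Suppose that $\opD_A\vp\in\tau(n)$ and $(\rho',n)\sim_A(\rho,n)$.
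  Since $n\in W_n$, all bits of this formula at time $n$ coincide in
  $g$ and $g'$. By \eqref{eq:share} it belongs to $\tau'(n)$, and hence
  $\vp\in\tau'(n)$. If $\opC_A\vp\in\tau(n)$, then $\tau(n)$ contains
  $\vp$ and all $\opK_b\opC_A\vp$ with $b\in A$. By the same argument,
  $\opC_A\vp$ and $\vp$ propagate along every $\sim_b$ with $b\in A$.
  If $\opD_A\vp$ or $\opC_A\vp$ is not in $\tau(n)$, take a matching
  point of $\M$ and a step or path from it that refutes the formula.
  The claim lifts this step or path to the new model. This completes
  the induction, so $\theta$ is satisfied.
\end{proof}

Admissibility can be expressed at exponential cost. For forward closure
we use breakpoints, as in~\cite{MH84}.

\begin{lemma}
  \label{lem:adm-formula}
  One can compute in time $2^{\poly(|\theta|)}$ a formula
  $\theta^a\in\Lm$ that is satisfiable in a synchronous model iff
  $\theta$ is satisfiable in a model of the profile.
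\end{lemma}

\begin{proof}
  For each type $t$ let
  \[
    q_t=\dK_a\Bigl(\bigwedge_{\vp\in t}\vp\wedge
    \bigwedge_{\vp\in\cl(\theta)\setminus t}\neg\vp\Bigr).
  \]
  It holds at $x$ iff $t\in\vw(x)$. Fix a run, with sequence of views
  $\pi$. Then $\pi$ is backward closed iff all the formulae
  $\nxt q_{t'}\to\bigvee_{t\leadsto t'}q_t$ hold throughout the run.

  For forward closure, take fresh atoms $\fm{br}$ and $z_{e,t}$, for
  eventualities $e$ and types $t$, and consider the formulae
  \begin{align*}
    &\text{(F1)}&& q_t\to\textstyle\bigvee_{t\leadsto t'}\nxt q_{t'}
      &&\text{for all }t,\\
    &\text{(F2)}&& \opF\,\fm{br},\\
    &\text{(F3)}&& \bigl(z_{e,t}\vee(\fm{br}\wedge q_t)\bigr)\to
      \textstyle\bigvee_{t\leadsto t'}\nxt(q_{t'}\wedge z_{e,t'})
      &&\text{for $e$ pending in }t,\\
    &\text{(F4)}&& z_{e,t}\to\neg\fm{br}
      &&\text{for $e$ pending in }t.
  \end{align*}
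  We claim that $\pi$ is forward closed iff the fresh atoms can be
  interpreted on the run so that (F1)--(F4) hold throughout it.

  Suppose that they hold. Consider a finite path through $\pi$ and an
  eventuality $e$. By (F1) and (F2), the path can be extended to a
  later time at which $\fm{br}$ holds. From there, (F3) extends it
  through types marked by $z_{e,\cdot}$ for as long as $e$ is pending.
  By (F4), $e$ ceases to be pending no later than the next occurrence
  of $\fm{br}$. Treating the eventualities cyclically gives a fair
  path. If there are none, (F1) alone gives one.

  Conversely, suppose that $\pi$ is forward closed. We choose the times
  $0=n_0<n_1<\cdots$ at which $\fm{br}$ holds. Given $n_j$, select for
  each $t\in\pi(n_j)$ and each $e$ pending in $t$ a finite path through
  $\pi$ from $t$ to a type in which $e$ is not pending. For every entry
  $t'$ of this path after the first, make $z_{e,t'}$ true at the time
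  of that entry. Choose $n_{j+1}>n_j$ beyond the ends of these finitely
  many paths. Make the fresh atoms false in all other cases. Then
  (F1)--(F4) hold.

  Let $\fm{Adm}$ be the conjunction of the formulae for the closure
  properties that the profile calls for, and put
  $\theta^a=\theta\wedge\opA\,\fm{Adm}$. The fresh atoms do not affect
  types, and they can be interpreted on each run separately. So
  $\theta^a$ has a synchronous model iff $\theta$ has an admissible
  one. Now apply Lemma~\ref{lem:admissible}.
\end{proof}

\section{Decision procedure for $\Lm$}
\label{sec:procedure}

\subsection{Overview of the procedure}

The procedure searches for a tree structure that satisfies a given
formula $\theta$ in normal form. A finite automaton can check the truth
of $\theta$, but synchrony requires comparing the distances of two
nodes from the beginnings of their runs. We therefore first make the
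automaton one-way and nondeterministic. After that, a single counter
can hold the time of the node being visited. We use the following two
results.

\begin{description}
\item[(V)] (Vardi~\cite{Var98}.) A two-way alternating parity automaton
  with $N$ states on labelled $d$-ary trees can be converted into an
  equivalent one-way nondeterministic parity tree automaton with
  $2^{\poly(N,d)}$ states and $\poly(N,d)$ priorities. This takes time
  $2^{\poly(N,d)}$ times a polynomial in the size of the given
  automaton.
\item[(S)] (Serre~\cite{Ser06}.) Consider parity games with finitely
  many control states and one counter over $\nat$. The control state
  determines the owner and the priority of a position, and moves may
  test the counter for zero and change it by at most one. The winner
  from a given state with counter $0$ can be determined in space
  polynomial in the description of the game.
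\end{description}

\subsection{Automaton construction phase}

We code a tree structure $T$ as a labelling of $\Delta^*$. Nodes
outside $T$ are \emph{blank}. The label of a node of $T$ records its
last direction, if it has one, whether it is initial, and its atoms.

The two-way alternating automaton $\mathfrak{A}_\theta$ performs two
tests. The first is that its input codes a tree structure. This
involves only local conditions, apart from T5. Condition T5 is checked
from each node by following $\bw$, in a state of odd priority, until a
blank is reached.

The second test plays the evaluation game from the root. Its states are
the subformulae of $\theta$. The label tells the automaton where to
find the successor and the predecessor of the current node. In state
$\opD_A\vp$, Refuter either changes the state to $\vp$, or crosses an
adjacent $A$-edge and keeps the state. In state $\dD_A\vp$, Verifier
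has the same choice. The former states have priority $0$ and the latter
priority $1$. All other moves and priorities are those of the
evaluation game.

The automaton $\mathfrak{A}_\theta$ has polynomially many states and an
alphabet of exponential size. By (V) we obtain, in exponential time, an
equivalent nondeterministic automaton $\mathfrak{N}_\theta$ with
polynomially many priorities. Let $q_{\mathrm{in}}$ be its initial
state.

\subsection{Game solving phase}

The \emph{clock game} is played by Builder and Challenger on pairs
$(q,n)$, where $q$ is a state of $\mathfrak{N}_\theta$ and $n\in\nat$.
A round has two moves.
\begin{enumerate}
\item Builder chooses a transition $(q,\lambda,(q_d)_{d\in\Delta})$ of
  $\mathfrak{N}_\theta$. If the label $\lambda$ is not blank, it must
  be marked initial just when $n=0$.
\item Challenger chooses $d\in\Delta$. The play continues from
  $(q_d,n')$, where $n'=n+1$ if $d=\fw$, $n'=\max(n-1,0)$ if $d=\bw$,
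  and $n'=n$ otherwise.
\end{enumerate}
Builder loses if she cannot move. She wins an infinite play if it meets
the parity condition of $\mathfrak{N}_\theta$.

For synchronous satisfiability, the procedure accepts iff Builder wins
from $(q_{\mathrm{in}},n)$ for some $n$. To express this as one game,
let her first raise the counter from $0$ in an additional state of odd
priority. For satisfiability in arbitrary models, the procedure accepts
iff $\mathfrak{N}_\theta$ accepts some tree. This is decided by the same
game with the counter and its test removed.

\begin{example}
  Let $\kappa_j=p\wedge\bigwedge_{0<i<j}\nxt^i\neg p\wedge
  \opG(p\leftrightarrow\nxt^jp)$, and consider
  \[
    \theta=\dK_a(p\wedge\opI\kappa_2)\wedge\dK_a(p\wedge\opI\kappa_3).
  \]
  Builder has to supply two witnessing runs. Challenger can enter
  either of them and follow it backwards, and it must begin exactly
  when the counter reaches $0$. Thus Builder wins from
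  $(q_{\mathrm{in}},n)$ iff $6$ divides $n$. In particular,
  $\theta\wedge\prv\fm{start}$ has no synchronous model, although it
  has an asynchronous one.
\end{example}

\section{Soundness, completeness, and complexity}
\label{sec:complexity}

\begin{lemma}
  \label{lem:automaton}
  The automaton $\mathfrak{A}_\theta$ accepts exactly the codes of the
  tree structures $T$ for which $\theta$ holds at the root of $\M_T$.
\end{lemma}

\begin{proof}
  By \eqref{eq:path}, the finite walks available at $x$ in state
  $\opD_A\vp$ or $\dD_A\vp$ end at exactly the nodes $y\sim_Ax$. A
  player who wins the evaluation game can therefore follow the same
  strategy in the acceptance game, walking to each chosen point. An
  opponent who walks forever loses. If all walks are finite, the play
  corresponds to a play of the evaluation game. The two plays have the
  same winner, since an infinite one meets variables, and hence
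  priorities at least $2$, infinitely often. The lemma follows by
  determinacy.
\end{proof}

\begin{theorem}[Soundness and completeness]
  \label{thm:correct}
  The procedure decides satisfiability of $\Lm$ in arbitrary models in
  exponential time, and in synchronous models in exponential space.
\end{theorem}

\begin{proof}
  For arbitrary models, correctness follows from Lemmas~\ref{lem:tree}
  and~\ref{lem:automaton}. A parity game with $V$ positions and $d$
  priorities can be solved in time $V^{O(d)}$~\cite{Zie98}, which here
  is $2^{\poly(|\theta|)}$.

  For the synchronous case, fix $n$. Let $c(x)$ be the value of the
  counter after the sequence $x$ of directions, starting from $n$. A
  strategy for Builder chooses a transition at every $x\in\Delta^*$.
  She therefore wins from $(q_{\mathrm{in}},n)$ iff
  $\mathfrak{N}_\theta$ has an accepting run on the code of some $T$
  such that
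  \begin{equation}
    \label{eq:counter}
    \text{a node $x\in T$ is initial iff $c(x)=0$.}
  \end{equation}
  If $\M_T$ is synchronous and its root has time $n$, then by induction
  $c(x)$ is the time of $x$, and \eqref{eq:counter} holds. Conversely,
  assume \eqref{eq:counter}. If $x\bw\in T$, then $c(x)>0$ by T3, so
  $c(x\bw)=c(x)-1$. Thus $c$ starts at $0$ on every run and increases
  by one at each step, and so it is the time function. As $c(xi)=c(x)$,
  the model is synchronous.

  Correctness now follows from the same two lemmas. The clock game has
  a description of size $2^{\poly(|\theta|)}$, so (S) gives the space
  bound.
\end{proof}

We turn to lower bounds. Two runs that an unconstrained agent confuses
at one moment need not be related at any other moment, so configurations
cannot be copied between runs as in~\cite{HV89}. A witnessing run can,
however, certify a residue of the current time. We show that this is
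enough to make the clock serve as a large memory.

\begin{definition}
  A \emph{device} consists of a finite alphabet $\Gamma$, subsets
  $\Gamma_{\mathrm{sig}},\Gamma_{\mathrm{acc}}\subseteq\Gamma$, and
  regular languages $\fm{Init}\subseteq\Gamma^*$ and
  $\fm{Step}\subseteq(\Gamma\times\Gamma)^*$, given by nondeterministic
  automata. A \emph{computation of width $\ell\ge1$} is an infinite
  sequence $u_0,u_1,\ldots$ in $\Gamma^\ell$ with $u_0\in\fm{Init}$ and
  $(u_j,u_{j+1})\in\fm{Step}$ for all $j$. It \emph{signals at $j$} if
  $u_j$ begins with a letter of $\Gamma_{\mathrm{sig}}$. It is
  \emph{accepting} if some $u_j$ begins with a letter of
  $\Gamma_{\mathrm{acc}}$.
\end{definition}

A device can keep a fixed number of binary registers and Turing machine
tapes on parallel tracks. Incrementing a register, comparing two
registers and performing a machine step are regular operations, with
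automata independent of $\ell$. A fixed regular property of $u_j$ can
be recorded in its first letter by adapting $\fm{Init}$ and
$\fm{Step}$.

\begin{lemma}
  \label{lem:clock}
  Let $f(n)$ be $(n+1)^k$ or $2^{(n+1)^k}$, with $k\ge1$, and let $X$
  be decidable in space $O(2^{f(n)})$. There are a constant $C$, a device
  $\cB$ with a computation of every width, and devices $\cA_w$
  computable from $w$ in polynomial time, such that for every
  $\ell\ge Cf(|w|)$ we have $w\in X$ iff
  \begin{itemize}
  \item[$(*)$] $\cA_w$ has an accepting computation of width $\ell$
    such that, whenever it signals at $j$, some computation of $\cB$ of
    width $\ell$ signals at $j$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Write $f$ for $f(|w|)$. Truth of quantified Boolean formulae is
  PSPACE-complete under logarithmic-space reductions~\cite{SM73}. By
  padding, there is a formula $\Phi=Q_Nx_N\cdots Q_1x_1\,\Psi$ of length
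  $2^{O(f)}$, with $N\ge1$ and $\Psi$ in conjunctive normal form, that
  is true iff $w\in X$. Each of its symbols can be computed from $w$ in
  space $O(f)$.

  We first describe a machine that evaluates $\Phi$ in space $O(f)$,
  working in rounds $s=0,1,2,\dots$. It cannot store $s$, but in round
  $s$ it may ask for $s\bmod p_i$, where $p_1<\dots<p_N$ are the first
  $N$ odd primes. These primes are polynomial in $N$, and can be
  generated in space $O(f)$.

  \smallskip\noindent
  \emph{Reading the clock.} Put $P_i=p_1\cdots p_i$ and $P_0=1$. Each
  $s<P_N$ has a unique expansion $s=\sum_{i=1}^Nd_iP_{i-1}$ with
  $0\le d_i<p_i$. Call $s$ \emph{good} if all $d_i\in\{1,2\}$; it then
  represents the assignment $x_i=d_i-1$. The good numbers list all
  assignments in lexicographic order, with $x_N$ most significant.

  We recover the digits from fractional sums, a technique familiar from
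  Chinese remainder arithmetic~\cite{CDL01}. Let $y_i=(s\bmod P_i)/P_i$.
  Then $p_iy_i=d_i+y_{i-1}$, and the Chinese remainder theorem gives
  \[
    y_i\equiv\sum_{j\le i}\frac{c_{ij}}{p_j}\pmod 1,
    \qquad c_{ij}=s\,(P_i/p_j)^{-1}\bmod p_j .
  \]
  Each $c_{ij}$ is computable from $s\bmod p_j$ in space $O(f)$. Round
  every summand down to a multiple of $1/(Np_N^2)$, and add the results
  modulo $1$. This also takes space $O(f)$, and yields $y_i-\varepsilon$
  modulo $1$, where $0\le\varepsilon<1/p_N^2$. If $i\ge2$ and
  $d_{i-1}\ne0$, then $p_i\varepsilon<1/p_N\le y_{i-1}<1$. In that case
  $y_i-\varepsilon\in[0,1)$ and
  \[
    d_i=\lfloor p_i(y_i-\varepsilon)\rfloor .
  \]
  Starting with $d_1=s\bmod p_1$, the machine can thus compute the
  digits one at a time, stopping at the first that is outside
  $\{1,2\}$. So it can test whether $s$ is good. If it is, the machine
  can recompute any $x_i$ when needed, and hence evaluate $\Psi$.

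  \smallskip\noindent
  \emph{Evaluating $\Phi$.} Regard the assignments as the leaves of a
  binary tree. A node at height $i$ takes the disjunction or the
  conjunction of its children, according as $Q_i$ is $\exists$ or
  $\forall$, and its left child corresponds to $x_i=0$. Call $1$
  \emph{decisive} for $\exists$, and $0$ decisive for $\forall$. A leaf
  is \emph{settled at height $i$} if $x_i=1$ and the left child of its
  ancestor at height $i$ has the value decisive for $Q_i$.

  Between good rounds the machine stores one number $h$. This is the
  greatest height at which the next leaf is settled, or $0$ if there is
  none. Initially $h=0$. In a good round, let $i$ be least with
  $x_i=0$, or let $i=N+1$ if there is no such index. Note that
  $i\ne h$. If $i<h$, then $h$ remains correct for the next leaf. If
  $i>h$, let $v$ be the value of $\Psi$ when $h=0$, and the value
  decisive for $Q_h$ otherwise. Then $v$ is the value of the ancestor
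  at height $h$. By maximality of $h$, it is also the value of the
  ancestors at heights $h+1,\dots,i-1$. If $i=N+1$, the machine halts
  with answer $v$. Otherwise it sets $h$ to $i$ if $v$ is decisive for
  $Q_i$, and to $0$ if not. This maintains the meaning of $h$.

  The machine thus halts with the correct answer in the last good
  round. Each round is a terminating deterministic computation in space
  $O(f)$, so it takes $2^{O(f)}$ steps. Now replace each question by a
  guess. The machine writes the modulus $m$ and a guessed residue $v<m$
  in two registers, and spends one step in an \emph{asserting} state.

  \smallskip\noindent
  \emph{The devices.} Put $\Lambda=2^\ell$. Choose $C$ so that, with
  correct guesses, the tapes fit into $\ell$ cells, and $\Lambda$
  exceeds both $p_N$ and the length of every round. Write the step
  number of a device as
  \[
    j=s\Lambda^3+i\Lambda^2+m\Lambda+v,\qquad 0\le i,m,v<\Lambda .
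  \]
  Both devices keep $i,m,v$ in three registers.

  The device $\cB$ chooses a number $1\le m_0<\Lambda$ at the start. It
  keeps $m_0$ and $s\bmod m_0$ in two further registers. It signals iff
  $m=m_0$ and $v=s\bmod m_0$. Hence some computation of $\cB$ signals
  at $j$ iff $m\ge1$ and $v=s\bmod m$.

  The device $\cA_w$ starts the machine on $w$, and advances it by one
  step whenever $j$ reaches a multiple of $\Lambda^2$. At the end of a
  round, the machine waits for the next multiple of $\Lambda^3$. After
  halting it idles, and the device accepts if the answer is $1$. The
  device signals iff the machine is asserting exactly the current pair
  $(m,v)$. Only $\fm{Init}$ depends on $w$.

  As long as all earlier guesses are correct, the current round of the
  machine is the number $s$ in the expansion of $j$. An assertion then
  produces exactly one signal, and $\cB$ can match that signal iff the
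  guess is correct. By induction, all signals can be matched iff all
  guesses are correct. So $(*)$ holds iff $\Phi$ is true.
\end{proof}

\begin{lemma}
  \label{lem:expspace}
  Satisfiability of $\Lp$ in synchronous models, with or without a
  unique initial state, is EXPSPACE-hard, even for formulae with a
  single occurrence of an epistemic operator. Satisfiability of $\Lf$
  at time $0$ in synchronous models with a unique initial state is also
  EXPSPACE-hard.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:clock} with $f$ a polynomial and
  $\ell=\lceil Cf(|w|)\rceil$, and write $\cA$ for $\cA_w$. For
  $\cD\in\{\cA,\cB\}$, let atoms at time $j$ describe the word $u_j$ and
  accepting runs of the automata of $\cD$. The two devices use disjoint
  sets of atoms. We obtain a past-free temporal formula $\fm{run}_\cD$
  of polynomial size which says that the current run, from time $0$,
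  describes a computation of width $\ell$. Propositional formulae
  $\fm{sig}_\cD$ and $\fm{acc}_\cD$ test the first letter. For an agent
  $b$, put
  \begin{equation}
    \label{eq:hard}
    \theta_w=\opI\Bigl(\fm{run}_\cA\wedge\opF\,\fm{acc}_\cA\wedge
    \opG\bigl(\fm{sig}_\cA\to
    \dK_b(\fm{sig}_\cB\wedge\opI\,\fm{run}_\cB)\bigr)\Bigr).
  \end{equation}
  If $\theta_w$ holds in a synchronous model, then $(*)$ holds, because
  each witness for $\dK_b$ has the same time as the signal. Conversely,
  assume $(*)$. Take all sequences of valuations as runs, and let every
  agent relate all points with equal times. This model has a unique
  initial state and satisfies $\theta_w$.

  For the second statement use
  \[
    \fm{run}_\cA\wedge\opF\,\fm{acc}_\cA\wedge\opK_b\,\fm{run}_\cB\wedge
    \opG(\fm{sig}_\cA\to\dK_b\,\fm{sig}_\cB).
  \]
  At time $0$ in a model with a unique initial state, the third
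  conjunct makes every run describe a computation of $\cB$, so $(*)$
  follows. For the converse, restrict the previous model to the runs
  that satisfy $\fm{run}_\cB$ at time $0$.
\end{proof}

\begin{lemma}
  \label{lem:2expspace}
  For every profile with at least two agents, of which exactly one is
  constrained, satisfiability of $\Lp$ is 2EXPSPACE-hard. This holds
  already for formulae whose epistemic operators are operators of
  individual knowledge, nested at most two deep.
\end{lemma}

\begin{proof}
  Let $a$ be the constrained agent, and let $b\ne a$. Apply
  Lemma~\ref{lem:clock} with $f$ exponential and $\ell=2^k\ge Cf(|w|)$,
  where $k\ge1$ is polynomial in $|w|$. We use \eqref{eq:hard} again,
  with a new encoding of computations.

  For each device $\cD$, take variables $x$ and $y$ with values in its
  alphabet, coded by atoms. The word $u_j$ is spelled by $x$ on the
  block of times $j\ell,\dots,j\ell+\ell-1$. With a $k$-bit position
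  counter and atoms for automaton states, a temporal formula
  $\fm{code}_\cD$ of polynomial size says that $x$ spells a word of
  $\fm{Init}$ on the first block, and that $(y,x)$ spells a word of
  $\fm{Step}$ on every later block. The formulae $\fm{sig}_\cD$ and
  $\fm{acc}_\cD$ test $x$ at the first position of a block, and are
  false elsewhere. It remains to enforce
  \begin{equation}
    \label{eq:delay}
    y(n+\ell)=x(n)\qquad\text{for all }n.
  \end{equation}
  For this we use runs as yardsticks, following~\cite{HV89}. Let $c$ be
  another $k$-bit variable, and let $\fm{inc}$ say that its next value
  is $c+1$ modulo $\ell$. Put
  \begin{align*}
    \fm{carry}_\cD&=\opG\Bigl(\fm{inc}\wedge\bigwedge_{\gamma\in\Gamma}
      \bigl((c{=}0\wedge x{=}\gamma)\to
      \nxt(c{\ne}0\until(c{=}0\wedge y{=}\gamma))\bigr)\Bigr),\\
    \fm{known}_\cD&=\bigwedge_{\gamma\in\Gamma}
      \bigl((x{=}\gamma\to\opK_a\,x{=}\gamma)\wedge
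      (y{=}\gamma\to\opK_a\,y{=}\gamma)\bigr),\\
    \fm{run}_\cD&=\fm{code}_\cD\wedge\opG\bigl(\fm{known}_\cD\wedge
      \dK_a(c{=}0\wedge\opI\,\fm{carry}_\cD)\bigr).
  \end{align*}

  Suppose that $\fm{run}_\cD$ holds at $(r,0)$ in a model of the
  profile, and fix $n$. Take a witnessing run $r'$ for $\dK_a$ at time
  $n+\ell$ if $a$ has perfect recall, and at time $n$ otherwise. In
  both cases $r$ and $r'$ are $a$-related at times $n$ and $n+\ell$. By
  $\fm{known}_\cD$, they agree on $x$ and $y$ at these times. On $r'$
  the counter $c$ has period $\ell$ and vanishes at both times, so
  $\fm{carry}_\cD$ gives \eqref{eq:delay} for this $n$ on $r'$, and
  hence on $r$. Thus $r$ describes a computation of width $\ell$. As
  before, satisfiability of $\theta_w$ implies $(*)$.

  Conversely, assume $(*)$. Take as runs all sequences of valuations
  that obey \eqref{eq:delay} for both devices. Let $a$ relate $(r,n)$
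  and $(r',n)$ iff the sequences $r$ and $r'$ differ at most in $c$.
  Let every other agent relate all points with equal times. Then $a$
  has both perfect recall and no learning. Witnesses for $\dK_a$ always
  exist, since $c$ can be replaced by a cyclic counter of any phase.
  Every computation of either device is therefore described by a run
  satisfying its formula $\fm{run}_\cD$, and $\theta_w$ is satisfied.
\end{proof}

We can now state the main results.

\begin{theorem}
  \label{thm:none}
  Suppose that no agent is constrained.
  \begin{enumerate}
  \item Satisfiability of $\Lm$ in arbitrary models, and of its
    past-free formulae in synchronous models, is in EXPTIME. Both
    problems are EXPTIME-complete if $|\Sigma|\ge2$.
  \item For every $\Sigma$, satisfiability of $\Lp$ and of $\Lm$ in
    synchronous models, with or without a unique initial state, is
    EXPSPACE-complete.
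  \item For every $\Sigma$, satisfiability at time $0$ in synchronous
    models with a unique initial state is EXPSPACE-complete for each of
    $\Lf$, $\Lp$ and $\Lm$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The upper bounds follow from Theorem~\ref{thm:correct} and
  Lemmas~\ref{lem:shift} and~\ref{lem:uis}; for the third item, test
  $\theta\wedge\fm{start}$. The lower bound in the first item holds
  already for the fragment of $\Lf$ with individual and common
  knowledge~\cite{HV89}. The other lower bounds are given by
  Lemma~\ref{lem:expspace}.
\end{proof}

\begin{theorem}
  \label{thm:one}
  Suppose that $|\Sigma|\ge2$ and that exactly one agent is required to
  have perfect recall, no learning, or both. Then satisfiability of
  $\Lp$ in synchronous models meeting this requirement is
  2EXPSPACE-complete.
\end{theorem}

\begin{proof}
  Apply Theorem~\ref{thm:correct} to the formula of exponential size
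  given by Lemma~\ref{lem:adm-formula}. The lower bound is
  Lemma~\ref{lem:2expspace}.
\end{proof}

Theorem~\ref{thm:one} cannot be extended to a second constrained agent.
When all agents have the same property, this is due to Halpern and
Vardi~\cite{HV89}. For completeness, we check that their method also
covers mixed requirements.

\begin{proposition}
  For every profile with at least two constrained agents,
  satisfiability of $\Lf$ is undecidable.
\end{proposition}

\begin{proof}
  It is undecidable whether a device has a computation of some width.
  Indeed, a device can simulate a Turing machine together with a step
  counter that must not overflow, and idle once the machine has halted.

  Let $a$ and $b$ be constrained. Take atoms $\fm{end}$ and $\fm{turn}$
  and letter-valued variables $x_a,x_b$. Let $u^a,u^b$ be the words that
  these variables spell from the present time up to and including the
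  first occurrence of $\fm{end}$. Let $\chi$ say the following, using
  auxiliary atoms for automaton states:
  \begin{itemize}
  \item $\fm{end}$ eventually holds, and $\fm{turn}$ never changes;
  \item $a$ always knows the values of $\fm{end}$ and $x_a$, and $b$
    those of $\fm{end}$ and $x_b$;
  \item $\opG(\dK_a\fm{turn}\wedge\dK_b\neg\fm{turn})$;
  \item $(u^a,u^b)\in\fm{Step}$ if $\fm{turn}$ holds, and
    $(u^b,u^a)\in\fm{Step}$ otherwise.
  \end{itemize}
  Consider $\fm{turn}\wedge(u^a\in\fm{Init})\wedge\opC_{\{a,b\}}\chi$.

  Suppose that it holds at $(r,n)$, with words of length $\ell$. Take a
  witness for $\dK_b\neg\fm{turn}$ at time $n+\ell-1$ if $b$ has
  perfect recall, and at time $n$ otherwise. Its run is $b$-related to
  $r$ throughout $[n,n+\ell-1]$. So at time $n$ it satisfies
  $\neg\fm{turn}\wedge\opC_{\{a,b\}}\chi$ and has the same word $u^b$.
  Its word $u^a$ is then a next configuration. Continuing with $a$ and
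  $b$ alternately gives a computation of width $\ell$.

  Conversely, given a computation, take runs $r_0,r_1,\dots$ with
  $\fm{end}$ true just at time $\ell-1$. For even $j$, let $r_j$ satisfy
  $\fm{turn}$ and spell $(u^a,u^b)=(u_j,u_{j+1})$. For odd $j$, let it
  satisfy $\neg\fm{turn}$ and spell $(u^b,u^a)=(u_j,u_{j+1})$. Use a
  fixed letter after time $\ell-1$. At every time, let $b$ identify
  $r_{2j}$ with $r_{2j+1}$ and let $a$ identify $r_{2j+1}$ with
  $r_{2j+2}$, with no other identifications. All agents have perfect
  recall and no learning, and the formula holds at $(r_0,0)$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For two or more agents, synchronous satisfiability in the full
coalitional logic with past is EXPSPACE-complete, 2EXPSPACE-complete or
undecidable, according as zero, one or more agents are constrained. The
exponential-time bound of~\cite{GS09} survives the addition of
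arbitrary fixpoints. Unless EXPTIME equals EXPSPACE, it does not survive
the combination of synchrony with past operators, even for one agent.

Our procedure is based on automata, and an incremental tableau with the
same bounds would be more convenient in practice. The reduction for a
constrained agent splices runs according to their types, and we have
justified this only for $\Lp$ and for synchronous models. We make no
claim about a constrained agent in combination with general fixpoints,
asynchrony, or a unique initial state.

\begin{thebibliography}{99}

\bibitem{AAAFI23} L.~Aceto, A.~Achilleos, E.~Anastasiadi,
  A.~Francalanza, and A.~Ing\'olfsd\'ottir. Complexity results for
  modal logic with recursion via translations and tableaux.
  arXiv:2306.16881, 2023.

\bibitem{AG13} M.~Ajspur and V.~Goranko. Tableaux-based decision method
  for single-agent linear time synchronous temporal epistemic logics
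  with interacting time and knowledge. In \emph{Proc.\ ICLA}, 2013.

\bibitem{AGS13} M.~Ajspur, V.~Goranko, and D.~Shkatov. Tableau-based
  decision procedure for the multi-agent epistemic logic with all
  coalitional operators for common and distributed knowledge.
  \emph{Logic Journal of the IGPL}, 21, 2013. arXiv:1201.5346.

\bibitem{Bel14} F.~Belardinelli. Satisfiability of alternating-time
  temporal epistemic logic through tableaux. In \emph{Proc.\ KR}, 2014.

\bibitem{BFNZ26} B.~Bollig, M.~F\"ugger, T.~Nowak, and P.~Zeinaty.
  Agent-alternation-free epistemic metric temporal logic with past:
  model checking and complexity. arXiv:2607.13981, 2026.

\bibitem{BDE13} R.~Bozianu, C.~Dima, and C.~Enea. Model checking an
  epistemic $\mu$-calculus with synchronous and perfect recall
  semantics. arXiv:1310.6434, 2013.

\bibitem{CF91} J.-Y.~Cai and M.~Furst. PSPACE survives constant-width
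  bottlenecks. \emph{International Journal of Foundations of Computer
  Science}, 2, 1991.

\bibitem{CDL01} A.~Chiu, G.~Davida, and B.~Litow. Division in
  logspace-uniform $\mathrm{NC}^1$. \emph{RAIRO Theoretical Informatics
  and Applications}, 35, 2001.

\bibitem{EJ91} E.~A.~Emerson and C.~S.~Jutla. Tree automata,
  mu-calculus and determinacy. In \emph{Proc.\ FOCS}, 1991.

\bibitem{FHV92} R.~Fagin, J.~Y.~Halpern, and M.~Y.~Vardi. What can
  machines know? On the properties of knowledge in distributed systems.
  \emph{Journal of the ACM}, 39, 1992.

\bibitem{FMR05} T.~French, R.~van der Meyden, and M.~Reynolds. Axioms
  for logics of knowledge and past time: synchrony and unique initial
  states. In \emph{Advances in Modal Logic}, volume~5, 2005.

\bibitem{GKWZ03} D.~Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
  \emph{Many-Dimensional Modal Logics: Theory and Applications}.
  Elsevier, 2003.

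\bibitem{GL10} S.~G\"oller and M.~Lohrey. Branching-time model checking
  of one-counter processes. In \emph{Proc.\ STACS}, 2010.
  arXiv:0909.1102.

\bibitem{GS09} V.~Goranko and D.~Shkatov. Tableau-based decision
  procedure for full coalitional multiagent temporal-epistemic logic of
  linear time. arXiv:0902.2104, 2009.

\bibitem{HMV04} J.~Y.~Halpern, R.~van der Meyden, and M.~Y.~Vardi.
  Complete axiomatizations for reasoning about knowledge and time.
  \emph{SIAM Journal on Computing}, 33, 2004. arXiv:cs/0208033.

\bibitem{HV89} J.~Y.~Halpern and M.~Y.~Vardi. The complexity of
  reasoning about knowledge and time. I.~Lower bounds. \emph{Journal of
  Computer and System Sciences}, 38, 1989.

\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on
  $\omega$-words. \emph{Theoretical Computer Science}, 32, 1984.

\bibitem{Ser06} O.~Serre. Parity games played on transition graphs of
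  one-counter processes. In \emph{Proc.\ FoSSaCS}, pages 337--351, 2006.

\bibitem{SM73} L.~J.~Stockmeyer and A.~R.~Meyer. Word problems
  requiring exponential time. In \emph{Proc.\ STOC}, 1973.

\bibitem{Var98} M.~Y.~Vardi. Reasoning about the past with two-way
  automata. In \emph{Proc.\ ICALP}, 1998.

\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs
  with applications to automata on infinite trees. \emph{Theoretical
  Computer Science}, 200, 1998.

\end{thebibliography}

\end{document}
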